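# Width Outgrows the Flow: A Sharp Size Threshold for Variational Inference in Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field variational inference is known to return the prior in wide Bayesian neural networks with odd activations. Normalizing flows are a standard way to enrich a variational family, but it has not been known how large a flow must be to avoid this failure. We answer this for all samplers built from Gaussian noise, arbitrary linear maps and $N$ scalar nonlinear units, including planar, Sylvester, residual and additive coupling flows. Fix a dataset and consider a wide network with $D$ parameters, at least two hidden layers, and an activation such as ReLU or tanh. If $N=o(D)$, inference can learn only a function of the norm of the input. For regression, the best achievable divergence from the posterior is proportional, up to a vanishing error, to the fraction of parameter directions left Gaussian. Recovering the posterior therefore takes at least $(1/2-o(1))D$ units, and $O(D)$ units suffice.

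## 1 Introduction

Width is harmless to exact Bayesian inference: as a network widens, its predictions converge to those of a Gaussian process posterior (Hron et al., 2020). Approximate inference behaves differently. Coker et al. (2022) proved that, for odd activations, the best factorized Gaussian approximation converges to the *prior*.

The usual remedy for a rigid variational family is to pass the noise through a trainable nonlinear map (Rezende and Mohamed, 2015; Louizos and Welling, 2017). The result is non-Gaussian and couples all layers, so arguments based on factorization no longer apply. A small map could plausibly be enough, since the posterior stays within bounded divergence of the prior at every width.

The question we settle is: **How many nonlinear units does a variational sampler need in order to learn from data in a wide network?**

It needs a number proportional to the number of *weights*, which is quadratic in the width. Below that scale, the network orders two distinct inputs of equal norm by a fair coin flip, whatever their labels. At that scale, the divergence from the posterior is proportional to the fraction of directions that remain Gaussian. The lower bounds put no restriction on the sampler's depth, coefficients, smoothness or invertibility.

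## 2 Background and Framework

**Variational Inference at Large Width.** Deep mean-field networks can represent rich predictive distributions (Foong et al., 2020; Farquhar et al., 2020), but the variational objective need not select them. The closest result to ours is that of Coker et al. (2022). It treats diagonal Gaussians and activations that are odd up to a constant, and its moment bounds need width much larger than $n^{L+1}$, for $n$ observations and $L$ hidden layers. They also show that convergence to the prior can fail for ReLU. Zhang and Randrianarisoa (2026) study tempering in shallow linear networks. On the positive side, it is effective to draw the output layer conditionally on the hidden features (Ober and Aitchison, 2021; Hron et al., 2022), and width helps posterior sampling (Tiwary et al., 2026).

**Expressivity of Flows.** Kong and Chaudhuri (2020) and Koehler et al. (2021) prove representational limits for particular flow architectures. Zahm et al. (2022) and Brennan et al. (2020) give upper bounds for approximations that alter a Gaussian prior on a subspace. We know of no earlier lower bound on flow size for a neural network posterior.

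Two known devices enter our proofs. One is the whitening step of non-Gaussian component analysis (Blanchard et al., 2006). The other splits a pre-activation into the mean activation times a row sum, plus a centered part. Francazi et al. (2024, 2025) use this split to study class bias at initialization.

**Setting and Main Notation.** The network has input dimension $d$ and $L\ge2$ hidden layers of width $K$:
$$z^1=\frac{W^1x}{\sqrt d}+b^1,\qquad h^l=\phi(z^l),\qquad z^l=\frac{W^lh^{l-1}}{\sqrt K}+b^l,\qquad f_\theta(x)=\frac{a\cdot h^L}{\sqrt K}+\beta .$$
We keep $d$ and $L$ fixed, so $\theta$ has $D=(L-1)K^2+O(K)$ coordinates. We assume:

- The prior is $P=\mathcal N(0,I_D)$.
- The activation $\phi$ is nonconstant and Lipschitz, and $\phi'$ has bounded variation on $\mathbb R$. ReLU, leaky ReLU, GELU, tanh and the sigmoid qualify.
- The negative log-likelihood is $\mathcal L=\sum_{i\le n}\ell_i(f_\theta(x_i))$. The inputs are bounded, and the $\ell_i$ are continuous with $0\le\ell_i(t)\le C_0(1+t^2)$. *Regression* means $\ell_i(t)=(t-y_i)^2/(2\sigma^2)$.

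The posterior is $P^*=e^{-\mathcal L}P/\mathcal Z$, where $\mathcal Z=\mathbb E_Pe^{-\mathcal L}$. Variational inference minimizes
$$J(Q)=\mathbb E_Q\mathcal L+\mathrm{KL}(Q\|P)=\mathrm{KL}(Q\|P^*)-\log\mathcal Z .$$

## 3 Many Families, One Budget: The Non-Gaussian Rank

A **sampler with $N$ units** takes a standard Gaussian vector $\omega$ of any dimension and computes
$$t_j=g_j\Big(v_j\cdot\omega+\sum_{i<j}c_{ji}t_i\Big)\quad(j\le N),\qquad \theta=\mu+A\omega+Bt .$$
The $g_j:\mathbb R\to\mathbb R$ are arbitrary measurable functions. A planar flow uses one unit per layer. Sylvester flows (van den Berg et al., 2018), residual flows (Behrmann et al., 2019) and additive couplings (Dinh et al., 2015) use one per hidden neuron. Linear layers are free.

> **Definition 3.1.** A law $Q$ has *rank at most $r$*, written $Q\in\mathcal Q_r$, if it is the law of $Y+G$. Here $Y$ takes values in a fixed subspace of dimension at most $r$, and $G$ is an independent Gaussian vector with any mean and covariance.

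> **Lemma 3.2.** A sampler with $N$ units has rank at most $2N$.

*Proof.* Let $\Pi$ project onto the span of the $v_j$. Then $t$ is a function of $\Pi\omega$. Take $Y=A\Pi\omega+Bt$ and $G=\mu+A(I-\Pi)\omega$. ∎

Gaussians have rank $0$. The multiplicative flows of Louizos and Welling (2017) have rank $O(K)$, even if their latent variables are coupled across layers. A semi-implicit Gaussian family (Yin and Zhou, 2018) with fixed conditional covariance has rank at most the width of the last hidden layer of its mean network.

Rank matters for the following reason. The gradient of $f$ in $W^L$ is the outer product of a backward vector with the features $h^{L-1}$. The mean of the features contributes a part that lies in a fixed $K$-dimensional subspace, and this mean reveals only $|x|$. The centered features contribute a part that the prior spreads evenly over about $K^2$ directions. A fixed subspace of dimension $r$ captures a fraction of about $r/K^2$ of it.

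## 4 How the Size of the Sampler Limits What Is Learned

### 4.1 Samplers Smaller Than the Network

> **Theorem 4.1 (Informal: only the norm is learned).** Let $Q\in\mathcal Q_r$ satisfy $J(Q)\le J(P)$. Up to an error in distribution of order
> $$\Big(\frac{nr}{K^2}+n\sqrt{\frac{\log K}{K}}\Big)^{1/2},$$
> the output under $Q$ is a random function of $|x|$ plus an independent Gaussian process that does not depend on the data.

Theorem D.2 gives the precise statement and proof. It applies to any approximation that scores at least as well as the prior, however it was found. On inputs of equal norm, the differences $f(x)-f(x')$ keep their prior law.

> **Theorem 4.2 (Informal: the exact limit).** For a fixed dataset, all ranks with $3K+1\le r=o(K^2)$ give the same limiting optimal predictions. In regression, these are Gaussian process regression with an explicit kernel of $(|x|,|x'|)$, plus independent prior noise.

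Theorem D.3 identifies this limit for general likelihoods.

### 4.2 Samplers Comparable to the Network

> **Theorem 4.3 (Informal: a linear law).** For regression on a fixed dataset, $\inf_{Q\in\mathcal Q_r}\mathrm{KL}(Q\|P^*)$ is of order $1-r/D$, up to a vanishing error, for all $0\le r\le D$.

This is proved as Theorem E.1. A vanishing divergence requires $r/D\to1$, and hence $N\ge(1/2-o(1))D$. A planar flow thus needs order $K^2$ layers, which in its usual dense form means order $K^4$ variational parameters.

### 4.3 Size Regimes: A Summary

For regression on a fixed dataset:

| Rank | Best approximation as $K\to\infty$ |
|---|---|
| $o(D)$ | Learns only a function of the input norm |
| $\rho D$ with $0<\rho<1$ | Divergence from the posterior of order $1-\rho$ |
| $(1-o(1))D$ | Recovers the posterior |

## 5 Complementary Results

### 5.1 Matching constructions

For regression on a fixed dataset, $(2n+o(1))D$ units achieve vanishing divergence (Proposition F.1). The number of units needed to recover the posterior is therefore $\Theta(D)$. With two hidden layers, the trade-off between rank and divergence from the prior that underlies Theorem 4.1 is also attained (Proposition F.2).

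### 5.2 Scope

An affine coupling or autoregressive layer acting on all weights performs order $D$ multiplications. It already counts as order $D$ units, so our bounds do not rule it out. The results concern the scaling and centered prior of Section 2. Theorem 4.1 controls distributions rather than moments.

## 6 Conclusion

A nonlinear sampler does not by itself cure the underfitting of wide variational networks. To learn anything beyond the input norm from a fixed dataset, it must be non-Gaussian in a constant fraction of parameter space. To recover a regression posterior, it must be non-Gaussian in almost all of it. This favors samplers that reuse the network's own forward pass, which supplies order $D$ multiplications without extra variational parameters.

# Appendix

## A Notation

We evaluate functions on a list of $p$ inputs and identify them with vectors in $\mathbb R^p$. Constants $C,c,c_0>0$ depend only on $\phi,L,d,p,C_0$ and a bound on the input norms. In Theorem D.3 and Appendices E and F they may also depend on the fixed dataset.

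We write $\Pi_F$ for the orthogonal projection onto a subspace $F$, and $\theta_F=\Pi_F\theta$. The Euclidean or Frobenius norm is $|\cdot|$, and the operator norm is $\|\cdot\|$. The *block norm* $\|\theta\|_{\rm b}$ is the largest of $\|W^l\|,|b^l|,|a|,|\beta|$ over all $l$. A *test function* is a $C^3$ function bounded by $1$ together with its partial derivatives up to order three.

**Limit kernels.** Let $G^l$ be a centered Gaussian process with kernel $k^l$, where
$$k^1(x,x')=1+x\cdot x'/d,\qquad k^{l+1}(x,x')=1+\mathbb E\,\phi(G^l(x))\phi(G^l(x')),\qquad k=k^{L+1}.$$
If $x\ne x'$ have equal norm, then $G^l(x)-G^l(x')$ has positive variance for every $l$. This is clear for $l=1$. If it holds for $l$, the pair has full support in $\mathbb R^2$, because its sum is independent of its difference and has variance at least $4$. Since $\phi$ is continuous and nonconstant, it then holds for $l+1$.

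**The radial part.** Let $m(x)$ and $v(x,x')$ be the mean and covariance of $\phi(G^{L-1})$. Both $m(x)$ and $v(x,x)$ depend only on $|x|$, and $v(x,x)\ge2c_0>0$ on bounded sets. We can write
$$G^L(x)=b+m(x)s+\Xi(x),$$
with $b,s$ standard normal, $\Xi$ a centered Gaussian process with kernel $v$, and all three independent. Define
$$\bar\phi_x(b,s)=\mathbb E[\phi(G^L(x))\mid b,s],\qquad k_{\rm rad}(x,x')=1+\mathbb E\,\bar\phi_x\bar\phi_{x'},$$
$$k_{\rm res}(x,x')=k(x,x')-k_{\rm rad}(x,x')=\mathbb E\,\mathrm{Cov}\big(\phi(G^L(x)),\phi(G^L(x'))\mid b,s\big).$$
At finite width put $b=b^L$, $s=W^L\mathbf 1/\sqrt K$ and
$$R_\theta(x)=\beta+\frac1{\sqrt K}\sum_{j\le K}a_j\,\bar\phi_x(b_j,s_j).$$
This depends on $x$ only through $|x|$, and on $\theta$ only through $3K+1$ orthonormal coordinates. Throughout, $Z$ is a centered Gaussian process with kernel $k_{\rm res}$, independent of everything else.

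## B Preliminary Results

We use the following standard facts.

**(T1) Transport.** A law within divergence $\kappa$ of the standard Gaussian can be coupled to it with mean squared distance at most $2\kappa$ (Talagrand, 1996). Applying this to conditional laws and using the chain rule gives the following version. Suppose the law of $(X,X')$ is within divergence $\kappa$ of the standard Gaussian. From $(X,X')$ and fresh randomness one can build a standard Gaussian $X^0$, independent of $X'$, with $\mathbb E|X-X^0|^2\le2\kappa$.

**(T2) Relative entropy** (Dupuis and Ellis, 1997). For finite $\Lambda\ge0$, the minimum of $\int\Lambda\,d\nu+\mathrm{KL}(\nu\|\pi)$ is $-\log\int e^{-\Lambda}d\pi$, attained only at $\nu\propto e^{-\Lambda}\pi$. The divergence is jointly weakly lower semicontinuous and does not increase under measurable maps. Also $\nu(A)\log(1/\pi(A))\le\mathrm{KL}(\nu\|\pi)+\log2$.

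**(T3) Normal approximation.** Let $X_j\in\mathbb R^p$ be independent and centered, and let $\psi$ be a test function. Lindeberg's replacement argument and Gaussian interpolation give
$$\Big|\mathbb E\psi\Big(\sum_jX_j\Big)-\mathbb E\psi(\mathcal N(0,\Gamma))\Big|\le C\sum_j\mathbb E|X_j|^3+C\Big\|\sum_j\mathrm{Cov}X_j-\Gamma\Big\|.$$

**(T4) Gaussian matrices** (Vershynin, 2018). For $K\ge d$, we have $P(\|\theta\|_{\rm b}>2\sqrt K+t)\le Ce^{-ct^2}$. Hence a centered Gaussian $X\in\mathbb R^D$ with covariance at most $\delta^2I$ has $\mathbb E\|X\|_{\rm b}\le C\delta\sqrt K$. To see this, complete the covariance to $\delta^2I$ with independent noise and use Jensen's inequality.

> **Lemma B.1 (Stability).** If $\|\theta\|_{\rm b},\|\theta'\|_{\rm b}\le\Lambda\sqrt K$ with $\Lambda\ge1$, then $|h^l_\theta|\le C\Lambda^l\sqrt K$ and
> $$|h^l_\theta-h^l_{\theta'}|+|f_\theta-f_{\theta'}|\le C\Lambda^L\|\theta-\theta'\|_{\rm b}.$$
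> Under $P$, every moment of $|h^l|/\sqrt K$, $f(x)$ and $|\nabla_\theta f(x)|$ is bounded uniformly in $K$.

*Proof.* Induct on $l$, treating the output as layer $L+1$. Use $|h^l|\le C(\sqrt K+|z^l|)$, $|z^l|\le\Lambda(|h^{l-1}|+\sqrt K)$ and
$$|z^l_\theta-z^l_{\theta'}|\le\Lambda|h^{l-1}_\theta-h^{l-1}_{\theta'}|+\big(1+|h^{l-1}_{\theta'}|/\sqrt K\big)\|\theta-\theta'\|_{\rm b}.$$
The moments of the features and the gradient follow from (T4) and $\|\cdot\|_{\rm b}\le|\cdot|$. Given the hidden layers, $f(x)$ is centered Gaussian with variance $1+|h^L|^2/K$. ∎

> **Lemma B.2 (Prior averages).** With $P$-probability at least $1-C/K$, for all $l\le L$ and all listed $x,x'$, the averages $\mathbf 1\cdot h^l(x)/K$ and $h^l(x)\cdot h^l(x')/K$ are within $C\sqrt{\log K/K}$ of $\mathbb E\phi(G^l(x))$ and $k^{l+1}(x,x')-1$, respectively.

*Proof.* Given layer $l-1$, the $K$ neurons of layer $l$ have i.i.d. centered Gaussian pre-activations. Their covariance is $1+h^{l-1}(x)\cdot h^{l-1}(x')/K$, or $k^1$ if $l=1$. It is bounded when the claim holds for $l-1$. Bernstein's inequality then puts the averages within $C\sqrt{\log K/K}$ of their conditional means, with probability $1-C/K$.

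It remains to check that these means are Lipschitz in the covariance. The variances lie in $[1,C]$, so we may use standard deviations and the correlation $\varrho$ as coordinates. Lipschitz dependence on the standard deviations is inherited from $\phi$. As a function of $\varrho$, the mean of the product has a Hermite expansion $\sum_q\alpha_q\alpha'_q\varrho^q$. Its derivative is at most $(\sum q\alpha_q^2)^{1/2}(\sum q\alpha_q'^2)^{1/2}\le C$, because $\phi'$ is bounded. ∎

## C Reduction to a Product Law

Say that a law is **free on $F$** if, under it, $\theta_F$ is standard Gaussian on $F$ and independent of $\theta_{F^\perp}$. The next lemma removes the arbitrary covariance allowed in Definition 3.1.

> **Lemma C.1.** Let $K$ be large, $Q\in\mathcal Q_r$, $\kappa=\mathrm{KL}(Q\|P)$ and $1+\kappa\le\sqrt K$. There are a subspace $F$ of codimension at most $r+K^{3/2}+1$, a law $\tilde Q$ free on $F$ with $\mathrm{KL}(\tilde Q\|P)\le\kappa$, and a coupling of $\theta\sim Q$ and $\tilde\theta\sim\tilde Q$ such that
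> $$\mathbb E\big[1\wedge|f_\theta-f_{\tilde\theta}|\big]\le C\sqrt{1+\kappa}\,K^{-1/4}.$$

*Proof.* **Construction.** Since $\kappa<\infty$, $Q$ has a density, a mean $\mu$ and an invertible covariance $\Sigma$, with eigenvalues $\lambda_j$. Let $Q_G=\mathcal N(\mu,\Sigma)$. As $\log(dQ_G/dP)$ is quadratic,
$$\kappa=\mathrm{KL}(Q\|Q_G)+\tfrac12|\mu|^2+\tfrac12\sum_j(\lambda_j-1-\log\lambda_j).\tag{1}$$
Set $\delta^2=2(1+\kappa)K^{-3/2}\le1/4$. Let $S$ be the span of the eigenvectors with $|\sqrt{\lambda_j}-1|\le\delta$. Since $\lambda-1-\log\lambda\ge(\sqrt\lambda-1)^2$, the codimension of $S$ is at most $K^{3/2}$.

Let $A$ equal $\Sigma^{-1/2}$ on $S$ and the identity on $S^\perp$, so that $\|A-I\|\le2\delta$. Put $\tilde\theta=\mu+A(\theta-\mu)$. This map preserves the first two terms of (1) and replaces some eigenvalues by $1$. Hence $\mathrm{KL}(\tilde Q\|P)\le\kappa$.

**Freeness.** Write $\theta=Y+G$ with $Y\in E$ and $\dim E\le r$. Put $\omega=\Sigma^{-1/2}(\theta-\mu)$ and $V=\Sigma^{1/2}E^\perp$. Then $\omega_V$ is an affine function of $G$ alone. Since $\omega$ is centered with identity covariance, $\omega_V$ is standard Gaussian on $V$ and uncorrelated with $\omega_{V^\perp}$.

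Now $\omega_{V^\perp}$ is a linear function of $Y$ plus an affine function of $G$. The first summand is independent of $G$. The second is therefore uncorrelated with $\omega_V$, and it is jointly Gaussian with $\omega_V$. It follows that $\omega_V$ is independent of $\omega_{V^\perp}$.

Take $F=V\cap S\cap\mu^\perp$. We have $\tilde\theta=\mu+A\Sigma^{1/2}\omega$, where $A\Sigma^{1/2}$ is symmetric and equals the identity on $F$. So $\tilde\theta_F=\omega_F$, while $\tilde\theta_{F^\perp}$ is a function of $\omega_{F^\perp}$. Thus $\tilde Q$ is free on $F$.

**Outputs.** Couple $\theta$ to $\theta^0\sim P$ by (T1). Then
$$\theta-\tilde\theta=(I-A)\theta^0+(I-A)(\theta-\theta^0-\mu).$$
By (T4),
$$\mathbb E\|\theta-\tilde\theta\|_{\rm b}\le C\delta(\sqrt K+\sqrt\kappa)\le C\sqrt{1+\kappa}\,K^{-1/4}.$$
By (T4) and Markov's inequality, the same expression bounds the probability that $\|\theta\|_{\rm b}$ or $\|\tilde\theta\|_{\rm b}$ exceeds $5\sqrt K$. Outside that event, apply Lemma B.1. ∎

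## D Samplers Smaller Than the Network

### D.1 Propagation under a product law

> **Proposition D.1.** Let $K\ge2$. Let $\tilde Q$ be free on a subspace $F$ of codimension at most $r'$, with $\mathrm{KL}(\tilde Q\|P)\le\kappa$. Let $\Psi$ be measurable on $\mathbb R^p\times\mathbb R^p$, with each $\Psi(t,\cdot)$ a test function. For $\theta\sim\tilde Q$,
> $$\big|\mathbb E\Psi(R_\theta,f_\theta-R_\theta)-\mathbb E\Psi(R_\theta,Z)\big|\le C\Big(\frac{\sqrt{\kappa r'}}K+\tau\Big),\qquad\tau=\sqrt{1+\kappa}\Big(\frac{\log K}K\Big)^{1/4}.$$

*Proof.* We may assume that $K$ is large and $\tau\le1$, since otherwise the bound is trivial.

**Coupling.** Let $\mathcal W\subset\mathbb R^D$ consist of the matrices $W^L$ with zero row sums, all other blocks being zero. Orthonormal coordinates on $\mathcal W^\perp$ are $(\zeta,a)$, where $\zeta$ collects the first $L-1$ layers together with $b,s,\beta$.

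Let $H$ be the orthogonal complement of $F\cap\mathcal W$ in $\mathcal W$. Then $\dim H\le r'$. The matrix $\xi'=\theta_{F\cap\mathcal W}$ is standard Gaussian on $F\cap\mathcal W$ and independent of $(\zeta,a,\theta_H)$. Apply (T1) three times, with independent auxiliary randomness, to obtain standard Gaussians:

- $\zeta^0$ from $\zeta$;
- $a^0$ from $a$, independent of $\zeta$;
- $\xi''\in H$ from $\theta_H$, independent of $(\zeta,a)$.

Set $\xi=\xi'+\xi''$ and $\Delta=\theta_{\mathcal W}-\xi\in H$. Each of
$$T_1=|\zeta-\zeta^0|,\qquad T_2=|a-a^0|,\qquad T_3=|\Delta|$$
has second moment at most $2\kappa$. Let $\mathcal F=\sigma(\zeta,\zeta^0,a,a^0)$. By construction:

1. $\xi$ is standard Gaussian on $\mathcal W$ and independent of $\mathcal F$.
2. $a^0$ is independent of $(\zeta,\zeta^0,\xi)$.
3. $\xi'$ is independent of $(\mathcal F,\xi'',\Delta)$.

**Input → layer $L-1$.** For each listed input put
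$$\hat m=\mathbf 1\cdot h^{L-1}/K,\qquad u=(h^{L-1}-\hat m\mathbf 1)/\sqrt K,$$
and let $\hat v(x,x')=u(x)\cdot u(x')$. Let $u^0$ be computed from $\zeta^0$ in the same way.

Let $\Omega$ be the event that $T_1\le K^{1/4}$, that every block of $\zeta^0$ has norm at most $3\sqrt K$, and that the conclusion of Lemma B.2 holds for the first $L-1$ layers of $\zeta^0$. It depends only on $(\zeta,\zeta^0)$, and $\mathbb P(\Omega^c)\le2\kappa/\sqrt K+C/K\le C\tau$.

Put $\eta=(T_1+\sqrt{\log K})/\sqrt K$. On $\Omega$, Lemma B.1 for the first $L-1$ layers gives
$$|u-u^0|\le CT_1/\sqrt K,\qquad|\hat m-m|+\|\hat v-v\|\le C\eta,\qquad c_0\le|u|^2\le C.\tag{2}$$

**Layer $L-1$ → layer $L$.** Fix one input. Its last pre-activation is $z^L=z+w$, where
$$z=b+\hat ms+\xi u,\qquad w=\Delta u .$$
On $\Omega$ we have $|w|\le CT_3$. We show that $f_\theta$ is close to $f'=\beta+a\cdot\phi(z)/\sqrt K$.

Define a positive semidefinite $K\times K$ matrix $B$ by $g^\top Bg=|\Pi_H(gu^\top)|^2$. Then $\operatorname{tr}B=u^\top Mu$, where $M$ is deterministic and positive semidefinite, with $\|M\|\le K$ and $\operatorname{tr}M=\dim H$. The coordinates of $u^0$ are exchangeable and sum to zero. Therefore
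$$\mathbb E\,u^0u^{0\top}=\frac{\mathbb E|u^0|^2}{K-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}K\Big)\preceq\frac CK I .$$
Together with (2), this gives
$$\mathbb E[1_\Omega\operatorname{tr}B]\le2\,\mathbb E\,u^{0\top}Mu^0+2K\,\mathbb E[1_\Omega|u-u^0|^2]\le C(r'/K+\kappa).\tag{3}$$

Let $\mathcal I=\{j:B_{jj}>c_0/2\}$. This set depends only on $\zeta$, and $|\mathcal I|\le C\operatorname{tr}B$. With $d_j=\phi(z_j+w_j)-\phi(z_j)$, write $\sqrt K(f_\theta-f')=S_1+S_2+S_3+S_4$, where
$$S_1=\sum_j(a_j-a_j^0)d_j,\qquad S_2=\sum_{j\in\mathcal I}a^0_jd_j,$$
$$S_3=\sum_{j\notin\mathcal I}a_j^0\phi'(z_j)w_j,\qquad S_4=\sum_{j\notin\mathcal I}a_j^0\big(d_j-\phi'(z_j)w_j\big).$$

On $\Omega$ we have $|S_1|\le CT_2T_3$, so $\mathbb E[1_\Omega|S_1|]\le C\kappa$.

Next, let $g_j=1_{j\notin\mathcal I}\,a_j^0\phi'(z_j)$, so that $S_3=\langle\Delta,gu^\top\rangle$. Since $\Delta\in H$, on $\Omega$ we have
$$|S_2|\le CT_3\Big(\sum_{j\in\mathcal I}(a_j^0)^2\Big)^{1/2},\qquad|S_3|\le T_3\,(g^\top Bg)^{1/2}.$$
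By property 2, both quantities under the square roots have conditional mean at most $C\operatorname{tr}B$ given $(\zeta,\zeta^0,\xi)$. Cauchy–Schwarz and (3) yield
$$\mathbb E[1_\Omega(|S_2|+|S_3|)]\le C\sqrt\kappa\,(r'/K+\kappa)^{1/2}.$$

For $S_4$ we average over $\xi'$ alone, using property 3. Since $u\perp\mathbf 1$, the matrix $e_ju^\top$ lies in $\mathcal W$. So $z_j$ is conditionally Gaussian with variance $|u|^2-B_{jj}$. On $\Omega$ this is at least $c_0/2$ for $j\notin\mathcal I$, and the density of $z_j$ is bounded. Bounded variation gives $\int|\phi'(y+t)-\phi'(y)|\,dy\le C|t|$. Hence
$$\mathbb E_{\xi'}|d_j-\phi'(z_j)w_j|\le Cw_j^2,\qquad\mathbb E_{\xi'}|S_4|\le CT_3^2\max_j|a_j^0| .$$
The maximum exceeds $2\sqrt{\log K}$ with probability at most $2/K$. Since $\kappa\sqrt{\log K/K}\le\tau^2\le\tau$, the four bounds combine to give
$$\mathbb E[1\wedge|f_\theta-f'|]\le C\big(\sqrt{\kappa r'}/K+\tau\big).\tag{4}$$

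**Layer $L$ → output: the mean.** Given $\mathcal F$, the vectors $((\xi u(x))_j)_x\in\mathbb R^p$, $j\le K$, are i.i.d. $\mathcal N(0,\hat v)$. For one input, this gives $\mathbb E[f'\mid\mathcal F]-R_\theta=a\cdot e/\sqrt K$, where
$$e_j=\mathbb E_\gamma\,\phi(b_j+\hat ms_j+|u|\gamma)-\bar\phi_x(b_j,s_j),\qquad\gamma\sim\mathcal N(0,1).$$
On $\Omega$, (2) gives $|e_j|\le C\eta(1+|s_j|)$, so $|e|\le C\eta\sqrt K$. The vector $e$ depends only on $\zeta$. Splitting $a=a^0+(a-a^0)$ and using property 2,
$$\mathbb E\big[1_\Omega\,|\mathbb E[f'\mid\mathcal F]-R_\theta|\big]\le C\,\mathbb E[\eta(1+T_2)]\le C\tau^2.\tag{5}$$

**Layer $L$ → output: the fluctuation.** Given $\mathcal F$, the vector $f'-\mathbb E[f'\mid\mathcal F]\in\mathbb R^p$ is a sum of $K$ independent centered terms. On $\Omega$ their third moments sum to at most
$$CK^{-3/2}\Big(\sum_j|a_j^0|^3+T_2^3\Big).$$
Discard the event $T_2>K^{1/4}$, which has probability at most $C\tau$. What remains has expectation at most $C/\sqrt K$.

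For $t\in\mathbb R^p$ let $\Gamma(t,v)=\mathrm{Cov}\,\phi(t+v^{1/2}\gamma)$, with $\gamma\sim\mathcal N(0,I_p)$. For bounded $v,v'$ this matrix is bounded, and
$$\|\Gamma(t,v)-\Gamma(t',v')\|\le C\big(|t-t'|+\|v-v'\|^{1/2}\big).$$
This follows from the Lipschitz property of $\phi$ and $\|v^{1/2}-v'^{1/2}\|\le\|v-v'\|^{1/2}$. Now compare
$$\hat\Gamma=\frac1K\sum_ja_j^2\,\Gamma(b_j+\hat ms_j,\hat v),\qquad\Gamma^0=\frac1K\sum_j(a_j^0)^2\,\Gamma(b_j^0+ms_j^0,v).$$
The first is the conditional covariance of $f'$. The second is an i.i.d. average with mean $k_{\rm res}$, so $\mathbb E\|\Gamma^0-k_{\rm res}\|\le C/\sqrt K$.

On $\Omega$, replacing $a$ by $a^0$ changes $\hat\Gamma$ by at most $CT_2(|a^0|+T_2)/K$. The first arguments of $\Gamma$ in the two sums differ by at most $C\eta$ in root mean square over $j$. Integrating over $a^0$ first,
$$\mathbb E[1_\Omega\|\hat\Gamma-\Gamma^0\|]\le C\big(\sqrt{\kappa/K}+\kappa/K+\mathbb E[1_\Omega(\eta+\sqrt\eta)]\big)\le C\tau .$$

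Finally, $R_\theta$ is $\mathcal F$-measurable. Use (4) and (5) to replace $f_\theta-R_\theta$ by $f'-\mathbb E[f'\mid\mathcal F]$ in the second argument of $\Psi$. Then apply (T3) conditionally on $\mathcal F$. ∎

### D.2 Only the norm is learned

> **Theorem D.2.** Let $K\ge2$, $Q\in\mathcal Q_r$ and $\kappa=\mathrm{KL}(Q\|P)<\infty$. There is a law $\tilde Q$ with $\mathrm{KL}(\tilde Q\|P)\le\kappa$ such that every test function $\psi$ satisfies
> $$\big|\mathbb E_Q\psi(f_\theta)-\mathbb E_{\tilde Q}\psi(R_\theta+Z)\big|\le C\varepsilon,\qquad\varepsilon^2=(1+\kappa)\Big(\frac r{K^2}+\sqrt{\frac{\log K}K}\Big).$$
> If the listed inputs have equal norm and $\psi$ depends only on differences of its arguments, then $|\mathbb E_Q\psi(f_\theta)-\mathbb E_P\psi(f_\theta)|\le C\varepsilon$. If $J(Q)\le J(P)$, then $\kappa\le Cn$.

*Proof.* If $\varepsilon\ge1$ or $K$ is bounded, take $\tilde Q=P$. Otherwise apply Lemma C.1, and then Proposition D.1 with $\Psi(t,t')=\psi(t+t')$ and $r'=r+K^{3/2}+1$.

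On inputs of equal norm, $R_\theta$ cancels from differences. So the expectations under $Q$ and under $P$ are both within $C\varepsilon$ of $\mathbb E\psi(Z)$. Lastly, $\kappa\le J(Q)\le\mathbb E_P\mathcal L\le Cn$ by Lemma B.1. ∎

### D.3 The exact limit

Fix the dataset and a list containing the training inputs. View $\mathcal L$ as a function on $\mathbb R^p$, and set
$$\bar{\mathcal L}(t)=\mathbb E\mathcal L(t+Z),\qquad\pi=\mathcal N(0,k_{\rm rad}),\qquad J_\infty=-\log\int e^{-\bar{\mathcal L}}d\pi,\qquad\nu^*\propto e^{-\bar{\mathcal L}}\pi .$$

> **Theorem D.3.** Let $3K+1\le r_K=o(K^2)$. Let $Q_K\in\mathcal Q_{r_K}$ satisfy $J(Q_K)\le\inf_{\mathcal Q_{r_K}}J+o(1)$. Then $J(Q_K)\to J_\infty$. Under $Q_K$, the output converges in law to $R+Z$, where $R\sim\nu^*$ is independent of $Z$.

In regression, $\bar{\mathcal L}-\mathcal L$ is constant, so $\nu^*$ is the Gaussian process posterior for the kernel $k_{\rm rad}$.

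*Proof.* **Upper bound.** Under $P$, the law $\pi_K$ of $R_\theta$ converges to $\pi$ by the central limit theorem. By Proposition D.1, $(R_\theta,f_\theta-R_\theta)$ converges in law to $\pi\otimes\mathcal N(0,k_{\rm res})$. Its fourth moments are bounded.

The law $Q^\sharp\propto e^{-\bar{\mathcal L}(R_\theta)}P$ has rank at most $3K+1$, and
$$J(Q^\sharp)=\mathbb E_{Q^\sharp}[\mathcal L(f_\theta)-\bar{\mathcal L}(R_\theta)]-\log\mathbb E_Pe^{-\bar{\mathcal L}(R_\theta)}.$$
By uniform integrability the first term tends to $0$, so $J(Q^\sharp)\to J_\infty$. Hence $\limsup J(Q_K)\le J_\infty$, and $\kappa_K=\mathrm{KL}(Q_K\|P)$ is bounded.

**Identification.** Let $\nu_K$ be the law of $R_\theta$ under the law $\tilde Q_K$ of Theorem D.2. Then $\mathrm{KL}(\nu_K\|\pi_K)\le\kappa_K$, so $(\nu_K)$ is tight by (T2).

Take any subsequence along which $\nu_K\to\nu$. By Theorem D.2, the output under $Q_K$ converges in law to $R+Z$ with $R\sim\nu$. Fatou's lemma and lower semicontinuity give, along this subsequence,
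$$J_\infty\le\int\bar{\mathcal L}\,d\nu+\mathrm{KL}(\nu\|\pi)\le\liminf J(Q_K)\le J_\infty .$$
Uniqueness in (T2) forces $\nu=\nu^*$. Both claims follow. ∎

## E Samplers Comparable to the Network

> **Theorem E.1.** Fix a regression dataset with $n\ge1$. For all large $K$ and all integers $0\le r\le D$,
> $$c\Big(1-\frac rD\Big)-\frac{C\log K}{K^{1/4}}\;\le\;\inf_{Q\in\mathcal Q_r}\mathrm{KL}(Q\|P^*)\;\le\;C\Big(1-\frac rD\Big).$$

In this appendix, unmarked expectations are under $P$. Jensen's inequality gives $c\le\mathcal Z\le1$. Put $U=e^{-\mathcal L/2}$ and, for a subspace $F$,
$$\mathcal V(F)=\mathbb E\,\mathrm{Var}(U\mid\theta_{F^\perp}).$$
The main step is to show that no large subspace is irrelevant to the likelihood.

> **Lemma E.2.** For large $K$, every subspace $F$ satisfies $\mathcal V(F)\ge c\,(\dim F-CK)/K^2$.

*Proof.* **Variance → trace.** Let $U_q$ be the degree-$q$ component of the Hermite expansion of $U$. Define the positive semidefinite operator
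$$\mathsf M=\sum_{q\ge1}q^{-1}\,\mathbb E[\nabla U_q\nabla U_q^\top].$$
It does not depend on a choice of basis. In an orthonormal basis adapted to $F$, let $\hat U_\alpha$ be the normalized Hermite coefficients. Write $|\alpha|$ for the total degree and $|\alpha_F|$ for the degree in the coordinates of $F$. Then
$$\mathcal V(F)=\sum_{|\alpha_F|\ge1}\hat U_\alpha^2,\qquad\operatorname{tr}(\Pi_F\mathsf M)=\sum_{\alpha\ne0}\frac{|\alpha_F|}{|\alpha|}\hat U_\alpha^2 .$$
Also $\sum|\alpha|\hat U_\alpha^2=\mathbb E|\nabla U|^2\le C$, by Lemma B.1. Termwise comparison and Cauchy–Schwarz give
$$\mathcal V(F)\;\ge\;\operatorname{tr}(\Pi_F\mathsf M)\;\ge\;\mathcal V(F)^2/C.\tag{6}$$

**Symmetry.** The group $S_K^L$ permutes the neurons of each hidden layer. It acts orthogonally on $\mathbb R^D$ and preserves $U$, so it commutes with $\mathsf M$.

For $2\le l\le L$, let $\mathcal U_l$ be the space of matrices $W^l$ with zero row and column sums. It is the tensor product of the standard representations of the factors $l$ and $l-1$, and so it is irreducible. It occurs only once in $\mathbb R^D$, because no other irreducible component is moved by both of these factors. By Schur's lemma, $\mathsf M$ preserves $\mathcal U_l$ and acts on it as a scalar $\lambda_l$. By (6),
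$$\lambda_l(K-1)^2\ge\mathcal V(\mathcal U_l)^2/C.$$

We show below that $\mathcal V(\mathcal U_l)$ has a positive limit. It follows that $\mathsf M\succeq cK^{-2}\Pi_{\mathcal U}$, where $\mathcal U=\bigoplus_l\mathcal U_l$ has codimension $O(K)$. The lemma then follows from (6) and $\operatorname{tr}(\Pi_F\Pi_{\mathcal U})\ge\dim F-CK$.

**Every hidden matrix matters.** Let $\Pi_0=I-\mathbf 1\mathbf 1^\top/K$, and let $\tilde W$ be an independent copy of $W=W^l$. Obtain $\theta'$ from $\theta$ by replacing $W$ with
$$W'=W+\Pi_0(\tilde W-W)\Pi_0 .$$
This resamples the $\mathcal U_l$ component, so $2\mathcal V(\mathcal U_l)=\mathbb E(U(\theta)-U(\theta'))^2$.

Call a law on $\mathbb R^{2n}$ *split* if it is the law of $(X+Y,X+Y')$, where $X,Y,Y'$ are independent centered Gaussians and $Y,Y'$ share a covariance with positive diagonal.

First use $W''=W+(\tilde W-W)\Pi_0$ in place of $W'$. Given layer $l-1$, the pairs of pre-activations of the two networks on the training inputs are i.i.d. Gaussian across neurons. By Lemma B.2 their law converges to a split law, in which $Y$ has the covariance of $\phi(G^{l-1})$.

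Returning to $W'$ changes each pre-activation vector by $K^{-1}\mathbf 1\mathbf 1^\top(\tilde W-W)\Pi_0h^{l-1}/\sqrt K$. The norm of this vector is bounded in probability. It therefore does not affect the limit of the Gram matrix of the $2n$ feature vectors, normalized by $1/K$.

The later layers are shared and independent of the earlier ones. As in Lemma B.2, their limiting covariances follow the kernel recursion. This recursion preserves split laws. The new common part has covariance $\mathbf 1\mathbf 1^\top+\mathbb E[\chi\chi^\top]$, where $\chi=\mathbb E[\phi(X+Y)\mid X]$. The new private part has covariance $\mathbb E\,\mathrm{Cov}(\phi(X+Y)\mid X)$, whose diagonal is positive because $\phi$ is continuous and nonconstant.

Hence $(f_\theta,f_{\theta'})$ converges to a split law, and
$$\mathcal V(\mathcal U_l)\to\mathbb E\,\mathrm{Var}\big(e^{-|X+Y-y|^2/(4\sigma^2)}\mid X\big).$$
This is positive because, given $X$, the variable $|X+Y-y|^2$ is not almost surely constant. ∎

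*Proof of Theorem E.1.* **Lower bound.** Since $P\in\mathcal Q_r$, it suffices to consider $Q\in\mathcal Q_r$ with $J(Q)\le J(P)$. Then $\mathrm{KL}(Q\|P)\le C$. Take $\tilde Q$ and $F$ from Lemma C.1.

Let $\mathcal L'=\mathcal L\wedge\log K$ and $\Lambda=\mathbb E[\mathcal L'\mid\theta_{F^\perp}]$. As a function of the outputs, $\mathcal L'$ has supremum and Lipschitz constant at most $C\log K$. Freeness gives $\mathbb E_{\tilde Q}\mathcal L'=\mathbb E_{\tilde Q}\Lambda$. So Lemma C.1 and (T2) give
$$J(Q)\ge\mathbb E_{\tilde Q}\Lambda+\mathrm{KL}(\tilde Q\|P)-\frac{C\log K}{K^{1/4}}\ge-\log\mathbb Ee^{-\Lambda}-\frac{C\log K}{K^{1/4}}.$$
By Jensen's inequality, $e^{-\Lambda/2}\le\mathbb E[U\mid\theta_{F^\perp}]+K^{-1/2}$. Since $U\le1$ and $\mathbb EU^2=\mathcal Z$, squaring gives
$$\mathbb Ee^{-\Lambda}\le\mathcal Z-\mathcal V(F)+3K^{-1/2}.$$
Using $-\log(1-t)\ge t$ and $c\le\mathcal Z\le1$, we obtain
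$$\mathrm{KL}(Q\|P^*)=J(Q)+\log\mathcal Z\ge\mathcal V(F)-\frac{C\log K}{K^{1/4}}.$$
Now apply Lemma E.2 with $\dim F\ge D-r-K^{3/2}-1$.

**Upper bound.** We select coordinates by gradient size, in the manner of Zahm et al. (2022). Let $F$ be spanned by the $D-r$ coordinates with the smallest $\mathbb E(\partial_j\mathcal L)^2$, and now put $\Lambda=\mathbb E[\mathcal L\mid\theta_{F^\perp}]$. The law $Q\propto e^{-\Lambda}P$ has rank at most $r$, and $\mathrm{KL}(Q\|P^*)=-\log(\mathbb Ee^{-\Lambda}/\mathcal Z)$.

Taylor's theorem for $e^{-t}$ on $[0,\infty)$ and the Gaussian Poincaré inequality give
$$\mathcal Z-\mathbb Ee^{-\Lambda}\le\tfrac12\mathbb E\,\mathrm{Var}(\mathcal L\mid\theta_{F^\perp})\le\tfrac12\mathbb E|\Pi_F\nabla\mathcal L|^2\le C(1-r/D).$$
The last step uses $\mathbb E|\nabla\mathcal L|^2\le C$, from Lemma B.1. If the right side is at most $\mathcal Z/2$, the claim follows. Otherwise $1-r/D\ge c$, and we use $\mathrm{KL}(P\|P^*)\le\mathbb E\mathcal L\le C$. ∎

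## F Constructions

A product costs two units, since $4tt'=(t+t')^2-(t-t')^2$. The distribution in the first construction is the one studied by Hron et al. (2022). We add the count of units and include the short convergence proof.

> **Proposition F.1.** For a fixed regression dataset, there are samplers with $(2n+o(1))D$ units whose laws satisfy $\mathrm{KL}(Q_K\|P^*)\to0$. They use only the functions $\phi(t)$, $t^2$ and $1/t$.

*Proof.* Draw the hidden layers from the prior. Let $\Phi$ have rows $(h^L(x_i)/\sqrt K,1)$. With fresh standard Gaussians $\omega,\omega'$, set
$$(a,\beta)=\omega+\Phi^\top(\Phi\Phi^\top+\sigma^2I)^{-1}(y-\Phi\omega-\sigma\omega').$$
This has the posterior law of the output layer given the hidden layers. The forward passes take $n(L-1)K^2$ products. Everything else, including Gaussian elimination on the positive definite $n\times n$ system, takes $O(K)$ units.

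The chain rule gives $\mathrm{KL}(Q_K\|P^*)=\log\mathbb E\mathcal Z(\Phi)-\mathbb E\log\mathcal Z(\Phi)$, where
$$\mathcal Z(\Phi)=\det(I+\Phi\Phi^\top/\sigma^2)^{-1/2}\exp\big(-\tfrac12y^\top(\Phi\Phi^\top+\sigma^2I)^{-1}y\big).$$
By Lemma B.2, $\mathcal Z(\Phi)$ converges in probability to a positive constant. Moreover $0\le-\log\mathcal Z(\Phi)\le C(1+|\Phi|^2)$, which is bounded in $L^2$. So both terms have the same limit. ∎

> **Proposition F.2.** Let $L=2$, and let $x\ne x'$ have equal norm. Put $V=2k(x,x)-2k(x,x')>0$. For all $\kappa>0$ and $\rho\in(0,1)$ there are samplers with $4\rho K^2+O(K)$ units such that $\mathrm{KL}(Q_K\|P)\to\kappa$ and, under $Q_K$,
> $$f(x)-f(x')\to\mathcal N\big(\sqrt{2\kappa\rho V},\,V\big)\quad\text{in law}.$$

Under the prior the limit is $\mathcal N(0,V)$. Testing with $\sin(f(x)-f(x'))$, for $\kappa\ge1$ and small $\kappa\rho$, shows that the term $\sqrt{\kappa r}/K$ in Theorem D.2 cannot be improved when $L=2$.

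*Proof.* Draw $\theta\sim P$. Put $d_j=h_j^2(x)-h_j^2(x')$ and $\alpha=\sqrt{2\kappa/(\rho V)}$. For each $j\le\rho K$, add $\alpha d_j/\sqrt K$ to $a_j$. This takes at most $2\rho K^2$ products and $O(K)$ further units.

Given the hidden layers, the change is a shift of a standard Gaussian. Its divergence is therefore
$$\frac{\alpha^2}{2K}\sum_{j\le\rho K}\mathbb Ed_j^2\to\frac{\alpha^2\rho V}2=\kappa .$$
The difference $f(x)-f(x')$ increases by $\frac\alpha K\sum_{j\le\rho K}d_j^2$. By the argument of Lemma B.2, this converges in probability to $\alpha\rho V=\sqrt{2\kappa\rho V}$. ∎
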